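# A Near-Quadratic Speedup over Best Subset Search for Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Best subset selection predicts a response from $k$ of $p$ covariates, with a sample size that does not depend on their correlations. It examines about $p^k$ subsets. Without assumptions on the design, known methods lower the exponent $k$ by at most one. We show that almost half of the exponent can be removed. For every design, every response and every $\varepsilon\in(0,1/2)$, a deterministic algorithm runs in time $p^{(1/2+\varepsilon)k}$ times a polynomial in the input size. It fits within a factor $1+\delta$ of the best $k$-sparse model, using $(\log p)^{O(\log k/\varepsilon)}\log(2/\delta)$ covariates. For fixed $k$, this gives sparse regression under any unknown Gaussian covariance from polylogarithmically many samples, at the minimax rate up to logarithmic factors. The same speedup holds for Gaussian graphical models and for sparse vector autoregressions that do not mix.

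## 1 INTRODUCTION

Sparse linear regression underlies variable selection, compressed sensing, and the estimation of networks from independent or serially dependent data. Its basic form is $y=X\beta^*+\xi$, where $X$ is an $n\times p$ design and $\beta^*$ has at most $k$ nonzero entries. Exhaustive search attains prediction error $O(\sigma^2k\log p/n)$ for every design. Guarantees for the Lasso and for greedy methods instead depend on a condition number (Natarajan, 1995; Bickel et al., 2009; Axiotis and Sviridenko, 2021). This dependence can be removed or greatly reduced for structured covariances (Kelner et al., 2024) and for random supports (Chandrasekaran et al., 2025). For worst-case inputs there are obstacles to polynomial time, even when extra covariates are allowed (Foster et al., 2015; see also Lin et al., 2026).

It is therefore natural to ask how much of the exhaustive search is needed. If the output must be exactly $k$-sparse, standard fine-grained conjectures rule out an essential improvement (Gupte and Vaikuntanathan, 2021). Har-Peled et al. (2018) give approximate solutions with query time $\tilde O(p^{k-1})$ after preprocessing. The work closest to ours is Kelner et al. (2023). For fixed $k$ and an arbitrary Gaussian design, they obtain a polylogarithmic sample size in time about $p^{k-\Omega(1/k)}$. Their Question 2.2 asks how small a dictionary can be if every $k$-sparse predictor must correlate with one of its elements. They prove the bound $O(p^{k-1/2})$. To our knowledge, it has remained open whether the exponent can be reduced to $ck$ with $c<1$, for either the running time or the dictionary.

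We answer both questions affirmatively, for every $c>1/2$. Our contributions are:

1. a structure theorem for arbitrary sets of vectors, which gives dictionaries of size $p^{(1/2+\varepsilon)k+O(1)}$;
2. an approximation algorithm for best subset selection with the same exponent;
3. prediction and structure recovery guarantees whose sample sizes involve no condition number.

The usual meet-in-the-middle argument does not give these results. Each half of a support spans a continuum of vectors, and the two halves may cancel to arbitrarily high precision. Discretizing the coefficients would bring the condition number back, raised to a power proportional to $k$.

Our argument has two parts. First, if a random walk on the covariates mixes quickly, then projecting out a few covariates removes all sparse near-dependencies, except those containing a pair that the walk rarely traverses. Second, if the walk mixes slowly, it reveals a rectangle of pairs on which we can branch. Such a branch restricts two unknown covariates for roughly the cost of restricting one, which halves the exponent.

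Several ingredients come from earlier work. Rescaling by repeated halving, and seeking good conditioning modulo a low-rank part, follow Kelner et al. (2024). Our dual certificates are averaged versions of the decorrelating vectors of Juditsky and Nemirovski (2011) and Javanmard and Montanari (2014). Extracting dense sets from a slowly mixing walk is in the spirit of Arora et al. (2010). Dvir et al. (2014) use a related interplay of sparse dependencies, dimension and clustering. We also use iterative reweighting (Clarkson, 1995), locally maximal volume (Gu and Eisenstat, 1996) and the standard analysis of greedy selection.

Section 2 sets up the problem. Section 3 gives the algorithms and main theorems, Section 4 their statistical consequences, and Section 5 their limitations. All proofs are in the Appendix.

**Notation**: The Euclidean norm is $\|\cdot\|$, and $[p]=\{1,\dots,p\}$. Given vectors $x_j$, we write $P_J$ for the orthogonal projection onto $\mathrm{span}\{x_j:j\in J\}$, and $P_J^\perp=I-P_J$. A matrix is substochastic if it is nonnegative and its row sums are at most one. The letter $C$, without a subscript, denotes an absolute constant that may change between occurrences.

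## 2 MODEL FORMULATION

Let $X=(x_1,\dots,x_p)\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$ be arbitrary, with $p\ge16$ and $2\le k\le p$. Define

$$\mathrm{OPT}=\min_{\|\beta\|_0\le k}\|y-X\beta\|^2 .$$

We rescale the data so that all columns of $[X\ y]$ have norm at most one.

Running time counts arithmetic operations. The algorithm receives a precision parameter $\rho_0\in(0,1]$. It must be a lower bound on the smallest singular value of every *linearly independent* set of columns of $[X\ y]$. This places no restriction on the design. For rational data, determinant bounds supply such a number with $\log(1/\rho_0)$ polynomial in the input length. It affects only a polynomial factor in the running time.

A parameter $\theta\in(0,1)$ trades time against sparsity. We fix

$$
\begin{gathered}
q=k+1,\qquad N=qp,\qquad \gamma=\frac1{1+\theta},\qquad \ell=1+\log N,\\
T=\lceil 2q^2\log_2N\rceil,\qquad \Lambda=2q^4T,\qquad K=24q^3,\qquad L=\Big\lceil\frac{\log \ell}{\log(1/\theta)}\Big\rceil,\\
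H=2(\Lambda\ell^2)^{1/(1-\theta)},\qquad h=K^LH,\qquad m=\lceil4h^2\rceil,\qquad B=216\,q\,h^4 .
\end{gathered}
$$

Our results are stated in terms of

$$s_0=(k\log p)^{C/(1-\theta)}\,(\log p)^{C\log k/\log(1/\theta)}. \tag{1}$$

For a large enough $C$, this dominates any prescribed fixed power of $h$.

A *box* is a product $\mathcal B=C_1\times\dots\times C_q$ of nonempty lists of vector indices, each of size at most $p$. Its size is $|\mathcal B|=\prod_i|C_i|$. Given $\rho\in(0,1]$, an index set $J$ *serves* a tuple $(j_1,\dots,j_q)\in\mathcal B$ if

$$\sum_{i=1}^q|v_i|\,\|P_J^\perp x_{j_i}\|\le B\Big(\Big\|\sum_{i=1}^qv_ix_{j_i}\Big\|+\rho\|v\|\Big)\quad\text{for all }v\in\mathbb R^q. \tag{2}$$

Thus, once $J$ is projected out, no term of the combination is much larger than the original sum. Each tuple is served by its own index set. We want to serve all tuples with far fewer sets.

## 3 ESTIMATION PROCEDURE AND THEORETICAL RESULT

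The procedure has two steps. The first constructs serving sets, and the second uses them as blocks in forward selection.

### 3.1 Step 1: Constructing the Serving Sets

Let $V$ be the disjoint union of the lists of a box. Each $u\in C_i$ carries its vector $x_u$ and the mass $\mu_u=1/(q|C_i|)$. Then $\mu$ is a probability measure, $|V|\le N$, and $\mu_u\ge1/N$.

Let $Q$ be a substochastic matrix on $V$ with zero diagonal. A rectangle $A\times A'\subseteq V\times V$ is *heavy* if

$$Q(A,A'):=\sum_{u\in A,\,w\in A'}\mu_uQ_{uw}>\Lambda\big(\mu(A)\mu(A')\big)^\gamma .$$

Put $z_u=(x_u,\rho e_u)\in\mathbb R^n\oplus\mathbb R^V$, where $e_u$ is a coordinate vector. For scales $d_u>0$, write $\tilde z_u=z_u/d_u$. The algorithm enforces three conditions.

* **(A1) Mixing:** $\sum_w (Q^L)_{uw}^2/\mu_w\le H^2$ for every $u$.
* **(A2) Self-representation:** there is a matrix $W$ with $|W_{uw}|\le KQ_{uw}$ such that $\|\tilde z_u-\sum_wW_{uw}\tilde z_w\|\le1$ for every $u$.
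* **(A3) Decorrelation:** for every $u$ there is a vector $a_u$ with $\langle a_u,\tilde z_u\rangle=1$ and $\|a_u\|+K\sum_wQ_{uw}|\langle a_u,\tilde z_w\rangle|\le3$.

An ordered pair $(u,w)$ with $u\ne w$ is *bad* if $|\langle a_u,\tilde z_w\rangle|>1/(2q)$.

> **Algorithm 1: Serving sets for a box**
>
> **Input**: a box, its vectors, and parameters $\rho,\theta$.
>
> Set $\pi_{uw}=1$ if $u,w$ belong to different lists, and $\pi_{uw}=0$ otherwise. Repeat the following round $T$ times.
>
> 1. Normalize each nonzero row of $\pi$ to sum to one, and call the result $Q$. Leave $\pi$ unchanged.
> 2. While Lemma 1 finds a heavy rectangle, record it and set both $Q$ and $\pi$ to zero on it. Do not renormalize $Q$.
> 3. Compute $(d_u)$ and $(a_u)$ by Lemma 2. **Output** the set $J$ of Lemma 3.
> 4. Double $\pi_{uw}$ for every bad pair $(u,w)$.
>
> For every recorded rectangle $A\times A'$ and every $i\ne i'$, form a child box by replacing $C_i$ with $C_i\cap A$ and $C_{i'}$ with $C_{i'}\cap A'$. Recurse on each nonempty child.

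**Theorem 1.** *For any vectors of norm at most one and any box $\mathcal B$, Algorithm 1 outputs at most $2T|\mathcal B|^\gamma$ sets, each of size at most $m$. Every tuple in $\mathcal B$ is served by one of them. The running time is*

$$|\mathcal B|^\gamma\,\mathrm{poly}\big(n,p,\log(1/\rho),1/(1-\theta)\big).$$

Following Kelner et al. (2023), let $\mathcal N_{k,\alpha}(\Sigma)$ be the least size of a set $\mathcal D$ with the following property. Every $k$-sparse $v$ with $v^\top\Sigma v>0$ has absolute correlation at least $\alpha$ with some element of $\mathcal D$, in the inner product defined by $\Sigma$.

**Corollary 1.** *Every positive semidefinite $p\times p$ matrix $\Sigma$ satisfies*

$$\mathcal N_{k,1/s_0}(\Sigma)\le s_0\,p^{k/(1+\theta)+1}.$$

### 3.2 Step 2: Selecting the Covariates

Forward selection from the empty model would need a number of steps that grows with $\log(\|y\|^2/\mathrm{OPT})$. To avoid this, we first treat the response as one more column, $x_0=y$.

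> **Algorithm 2: Approximate best subset selection**
>
> **Input**: $X,y,k,\theta,\rho_0$ and $\delta\in(0,1]$. Set $\rho=\rho_0^2/(8kB)$.
>
> 1. Run Algorithm 1 on $\{0\}\times[p]^k$. Among the sets $(J\setminus\{0\})\cup\{j\}$, with $J$ an output and $j\in[p]$, let $S$ minimize $\|P_S^\perp y\|$.
> 2. Repeat at most $\lceil9B^2\log(16k^2B^2/\delta)\rceil$ times. Run Algorithm 1 on $\{1\}\times[p]^k$ with the vectors $P_S^\perp x_j$. Add to $S$ the set $J\cup\{j\}$ that most reduces $\|P_S^\perp y\|$. Stop if none reduces it.
>
> **Output**: a least squares fit $\hat\beta$ supported on $S$.

**Theorem 2.** *For every $X$ and $y$, Algorithm 2 returns $\hat\beta$ with*

$$\|y-X\hat\beta\|^2\le(1+\delta)\,\mathrm{OPT},\qquad \|\hat\beta\|_0\le s_0\log(2/\delta).$$

*It is deterministic and runs in time*

$$p^{k/(1+\theta)}\,\mathrm{poly}\big(n,p,\log(1/\rho_0),1/(1-\theta)\big).$$

**Remark 1.** Two choices of $\theta$ are of particular interest.

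| Choice | Time, up to the polynomial factor | $s_0$ |
|---|---|---|
| $\theta=1-2\varepsilon$, $0<\varepsilon<1/2$ | $p^{(1/2+\varepsilon)k}$ | $(\log p)^{O(\log k/\varepsilon)}$ |
| $\theta=k^{-\eta}/2$, $0<\eta<1$ | $p^{k-k^{1-\eta}/3}$ | $k^{O(1)}(\log p)^{O(1/\eta)}$ |

The second choice keeps the sparsity polynomial in $k$ and $\log p$. It saves $k^{1-\eta}/3$ in the exponent, compared with $\Omega(1/k)$ in Kelner et al. (2023). The polynomial factor has absolute degree, so for fixed $\varepsilon$ or $\eta$ the speedup applies once $k$ exceeds a constant.

**Remark 2.** If $y=X\beta^*$ with $\beta^*$ $k$-sparse, the fit is exact. If, in addition, every set of at most $k+s_0$ columns is linearly independent, then $\delta=1$ gives $\hat\beta=\beta^*$.

## 4 STATISTICAL APPLICATIONS

Since Theorem 2 holds for every input, dependence and ill-conditioning in the data do not affect its approximation guarantee. In this section we take $\delta=1/n$ and write $s=\lceil s_0\log(2n)\rceil\ge k$.

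**Theorem 3.** *Each of the following holds with probability at least $1-C/p$.*

*(a) Fixed design. If $y=X\beta^*+\xi$, with $\beta^*$ $k$-sparse and $\xi\sim N(0,\sigma^2I)$, then*

$$\frac1n\|X(\hat\beta-\beta^*)\|^2\le\frac{C\sigma^2s\log p}{n}.$$

*(b) Gaussian design. In the same model, let the rows of $X$ be i.i.d. $N(0,\Sigma)$ and independent of $\xi$, with $\Sigma$ arbitrary and unknown. If $n\ge Cs\log p$, then*

$$(\hat\beta-\beta^*)^\top\Sigma(\hat\beta-\beta^*)\le\frac{C\sigma^2s\log p}{n}.$$

*(c) Graphical models. Observe $n$ independent samples from $N(0,\Theta^{-1})$. Suppose the graph of $\Theta$ has degree at most $k$, and $|\Theta_{ij}|\ge\lambda\sqrt{\Theta_{ii}\Theta_{jj}}$ on every edge for a known $\lambda\in(0,1]$. If $n\ge Cs\lambda^{-2}\log p$, then $p$ calls to Algorithm 2, followed by polynomial-time pruning, recover the graph.*

*(d) Vector autoregressions. Observe $\zeta_{t+1}=A\zeta_t+\epsilon_{t+1}$ for $0\le t\le n$, with $\zeta_0=0$ and i.i.d. $\epsilon_t\sim N(0,I_p)$. Suppose the rows $A_i$ are $k$-sparse and $\|A^t\|_{\rm op}\le M$ for $0\le t\le n$. If $n\ge Cs\log(pnM)$, then applying Algorithm 2 to each row gives*

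$$\max_i\|\hat A_i-A_i\|^2\le\frac{Cs\log(pnM)}{n}.$$

For fixed $k$ and $\theta$, part (b) is within logarithmic factors of the rate of exhaustive search. Theorem 3.1 of Kelner et al. (2023) has much smaller powers of $k$ and $\log p$, but its error decays as $n^{-1/2}$ and grows with the signal strength. In part (c), general-purpose methods with condition-number-free sample size take time of order $p^{2k+1}$ (Misra et al., 2020) or $p^{k+1}$ (Kelner et al., 2020). Part (d) permits unit roots anywhere on the unit circle.

## 5 DISCUSSION

We have shown that prediction under an arbitrary design needs at most about the square root of the exhaustive search. We do not prove that the exponent $k/2$ is optimal, so the exact growth of $\mathcal N_{k,\alpha}$ remains open. At this exponent our sample size is polylogarithmic in $p$ for fixed $k$, but only quasi-polynomial in $(k,\log p)$ jointly. Making it polynomial is a natural next question. Finally, the constants in (1) are large, and we make no claim about practical performance.

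## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Arora, S., Barak, B. and Steurer, D. (2010). Subexponential algorithms for unique games and related problems. *FOCS*.

Axiotis, K. and Sviridenko, M. (2021). Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*.

Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*.

Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. Preprint.

Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.

Dvir, Z., Saraf, S. and Wigderson, A. (2014). Breaking the quadratic barrier for 3-LCCs over the reals. *STOC*.

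Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. *COLT*.

Gu, M. and Eisenstat, S. (1996). Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM Journal on Scientific Computing*.

Gupte, A. and Vaikuntanathan, V. (2021). The fine-grained hardness of sparse linear regression. Preprint.

Har-Peled, S., Indyk, P. and Mahabadi, S. (2018). Approximate sparse linear regression. *ICALP*.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*.

Juditsky, A. and Nemirovski, A. (2011). On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. *Mathematical Programming*.

Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

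Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*.

Lin, H., Mirrokni, V. and Woodruff, D. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Misra, S., Vuffray, M. and Lokhov, A. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*.

Natarajan, B. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing*.

# Appendix

Section A lists the external facts used. Section B develops the three subroutines, Section C combines them, and Section D proves the theorems.

## A Prior Knowledge

The ellipsoid method minimizes a Lipschitz convex function over a ball in an affine subspace, to additive error one. Its time is polynomial in the dimension and in the logarithms of the radius and the Lipschitz constant.

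The following facts are needed only for Theorem 3.

* **(F1)** (Laurent and Massart, 2000.) Each of the events $\chi_d^2>d+2\sqrt{dt}+2t$ and $\chi^2_d<d-2\sqrt{dt}$ has probability at most $e^{-t}$.
* **(F2)** (Davidson and Szarek, 2001.) An $n\times d$ standard Gaussian matrix has smallest singular value at least $\sqrt n-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$.
* **(F3)** (Abbasi-Yadkori et al., 2011.) Suppose the rows of $G$ are predictable and the entries of $\xi$ are adapted and conditionally standard normal. With probability at least $1-e^{-t}$,
$$\|(I+G^\top G)^{-1/2}G^\top\xi\|^2\le\log\det(I+G^\top G)+2t.$$

## B Useful Lemmas with Proofs

**Lemma 1.** *Given a substochastic $Q$, in time $\mathrm{poly}(N,L)$ one can either find a heavy rectangle or certify (A1).*

**Proof.** For each $u\in V$, define nonnegative functions on $V$ by

$$g_0(w)=(Q^L)_{uw}/\mu_w,\qquad g_t=Q^tg_0.$$

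Test all rectangles $\{g_{t+1}>\alpha\}\times\{g_t>\alpha'\}$ with $0\le t<L$ and $\alpha,\alpha'\ge0$. Over all $u$, at most $LN^3$ of them are nonempty. Suppose none is heavy. We fix $u$ and prove (A1) for it. In this proof, norms and inner products are those of $L^r(\mu)$.

For any $g\ge0$, Markov's inequality gives $\mu(g>\alpha)^\gamma\le\min\{1,\|g\|_{1+\theta}/\alpha\}$. Also $\|g\|_\infty\le N^\gamma\|g\|_{1+\theta}$. Hence

$$\int_0^\infty\mu(g>\alpha)^\gamma\,d\alpha\le\ell\,\|g\|_{1+\theta}.$$

Let $f$ and $g$ be positive powers of $g_{t+1}$ and $g_t$, respectively. Their level sets were tested, so

$$\langle f,Qg\rangle=\int_0^\infty\!\!\int_0^\infty Q(\{f>\alpha\},\{g>\alpha'\})\,d\alpha\,d\alpha'\le\Lambda\ell^2\|f\|_{1+\theta}\|g\|_{1+\theta}. \tag{3}$$

Set $r_t=2\theta^{-t}$ and $c=r_t/(1+\theta)$. Then $c\ge\theta^{-t}\ge1$ and $c+c/\theta=r_{t+1}$. Since $Q$ is substochastic, Jensen's inequality gives $g_{t+1}^c\le Q(g_t^c)$. By (3),

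$$\|g_{t+1}\|_{r_{t+1}}^{r_{t+1}}\le\big\langle g_{t+1}^{c/\theta},Q(g_t^c)\big\rangle\le\Lambda\ell^2\,\|g_{t+1}\|_{r_{t+1}}^{c/\theta}\,\|g_t\|_{r_t}^c .$$

Thus $\|g_{t+1}\|_{r_{t+1}}\le(\Lambda\ell^2)^{\theta^t}\|g_t\|_{r_t}$. Multiplying over $t$ gives $\|g_L\|_{r_L}\le(H/2)\|g_0\|_2$.

The choice of $L$ ensures $r_L\ge2\ell$, so $N^{1/r_L}\le2$. Therefore

$$\|g_0\|_2^2=\sum_w\frac{(Q^L)_{uw}^2}{\mu_w}=g_L(u)\le N^{1/r_L}\|g_L\|_{r_L}\le H\|g_0\|_2 .$$

This proves (A1). ∎

**Lemma 2.** *Given a substochastic $Q$ with zero diagonal, one can compute scales $d_u\in[\rho,2]$ and vectors $a_u$ satisfying (A2) and (A3), in time $\mathrm{poly}(n,N,\log(1/\rho))$.*

**Proof.** For the current scales, consider the compact convex set

$$\mathcal Z_u=\Big\{f+\sum_wc_w\tilde z_w:\ \|f\|\le1,\ |c_w|\le KQ_{uw}\Big\}.$$

Its support function is

$$\psi_u(a)=\|a\|+K\sum_wQ_{uw}|\langle a,\tilde z_w\rangle|.$$

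Condition (A2) says that $\tilde z_u\in\mathcal Z_u$ for all $u$. It holds for the initial choice $d_u=2$, because $\|z_u\|\le2$.

For each $u$, solve

$$\phi_u=\min\{\psi_u(a):\langle a,\tilde z_u\rangle=1\}$$

to additive error one. If every solution found has value at most $3$, then (A3) holds and we stop. Otherwise we have found a $u$ with $\phi_u>2$. Halve this $d_u$ and repeat.

This update preserves (A2). Indeed, $\phi_u>2$ and homogeneity give $\langle a,2\tilde z_u\rangle\le\psi_u(a)$ for all $a$, so $2\tilde z_u\in\mathcal Z_u$. The set $\mathcal Z_u$ does not depend on $d_u$, since $Q_{uu}=0$. Every other $\mathcal Z_w$ can only grow.

The vector $a=(d_u/\rho)(0,e_u)$ is feasible and orthogonal to every other $\tilde z_w$. Hence $\phi_u\le d_u/\rho$, and a scale is halved only when it exceeds $2\rho$. There are therefore at most $N\log_2(2/\rho)$ updates. Each minimizer has norm at most $2/\rho$, and each objective is $(1+2K/\rho)$-Lipschitz, so the ellipsoid method gives the stated time. ∎

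**Lemma 3.** *Under (A1) and (A2), with $d_u\in[\rho,2]$, one can compute in time $\mathrm{poly}(n,N,\log(1/\rho))$ a set $J\subseteq V$ with $|J|\le m$ such that*

$$\mathrm{dist}\big(\tilde z_u,\ \mathrm{span}\{\tilde z_w:w\in J\}\big)\le36h^4\quad\text{for every }u\in V.$$

**Proof.** If $|V|\le m$, take $J=V$. Assume $|V|>m$.

*A low-dimensional approximation.* Let $Z$ have rows $\tilde z_u$. By (A2), $Z=WZ+E$, where the rows of $E$ have norm at most one. Put $D=W^L$. Iterating gives

$$Z=DZ+F,\qquad \max_u\|F_u\|\le\sum_{t<L}K^t\le h .$$

Since $|D|\le K^LQ^L$ entrywise, (A1) implies

$$\sum_wD_{uw}^2/\mu_w\le h^2\quad\text{for every }u. \tag{4}$$

As an operator on $L^2(\mu)$, $D$ has squared Hilbert–Schmidt norm $\sum_{u,w}\mu_uD_{uw}^2/\mu_w\le h^2$. So $D=D'+D''$, where $D'$ has rank at most $4h^2$ and $D''$ has operator norm at most $1/2$ on $L^2(\mu)$.

Let $U$ be the row span of $D'Z$, so that $\dim U\le m$. A bar denotes projection of each row onto $U^\perp$. Then $D'\bar Z=0$, and

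$$\bar Z=D''\bar Z+\bar F=D\bar Z+\bar F .$$

Put $b=(\sum_u\mu_u\|\bar Z_u\|^2)^{1/2}$. The first expression gives $b\le b/2+h$, so $b\le2h$. The second, with (4) and Cauchy–Schwarz, gives

$$\mathrm{dist}(\tilde z_u,U)=\|\bar Z_u\|\le hb+h\le3h^2 . \tag{5}$$

*Choosing actual vectors.* The $\tilde z_u$ are linearly independent. Let $\mathrm{vol}(J)$ be the volume of the parallelepiped spanned by those indexed by $J$. Start with any $J$ of size $m$, and exchange one element whenever this more than doubles the volume. All these volumes lie between $(\rho/2)^m$ and $(2/\rho)^m$. The process thus stops after at most $2N\log_2(2/\rho)$ exchanges.

Fix $u\notin J$, and let $r$ be the distance of $\tilde z_u$ from the span indexed by $J$. Put $J^+=J\cup\{u\}$. For each $w\in J^+$, the distance of $\tilde z_w$ from the span of the other vectors in $J^+$ is

$$\frac{r\,\mathrm{vol}(J)}{\mathrm{vol}(J^+\setminus\{w\})}\ge\frac r2 .$$

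The projections of these $m+1$ vectors onto $U$ are linearly dependent. Choose coefficients $c_w$ of a dependence with $\max_w|c_w|=1$. By (5),

$$\frac r2\le\Big\|\sum_{w\in J^+}c_w\tilde z_w\Big\|\le3(m+1)h^2\le18h^4.\qquad∎$$

## C Propositions with Their Proofs

We identify a tuple with its copies $u_1,\dots,u_q\in V$, and a subset of $V$ with the indices it carries.

**Proposition 1.** *If a tuple contains no bad pair in some round, the set $J$ output in that round serves it.*

**Proof.** Fix $v$, set $\tilde v_i=d_{u_i}v_i$, and choose $i_0$ to maximize $|\tilde v_i|$. By (A3) and the absence of bad pairs,

$$3\Big\|\sum_iv_iz_{u_i}\Big\|\ge\Big|\Big\langle a_{u_{i_0}},\sum_i\tilde v_i\tilde z_{u_i}\Big\rangle\Big|\ge|\tilde v_{i_0}|\Big(1-\frac{q-1}{2q}\Big)\ge\frac{|\tilde v_{i_0}|}2 .$$

Dropping the auxiliary coordinates cannot increase distances. Lemma 3 therefore gives $\|P_J^\perp x_u\|\le36h^4d_u$, and

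$$\sum_i|v_i|\,\|P_J^\perp x_{u_i}\|\le36qh^4|\tilde v_{i_0}|\le B\Big\|\sum_iv_iz_{u_i}\Big\|.$$

The last norm is at most $\|\sum_iv_ix_{u_i}\|+\rho\|v\|$. This is (2). ∎

**Proposition 2.** *Consider one box $\mathcal B$ processed by Algorithm 1.*

*(1) Each tuple is served in one of the $T$ rounds, or belongs to a child box.*

*(2) The children $\mathcal B'$ satisfy $\sum_{\mathcal B'}|\mathcal B'|^\gamma\le\frac12|\mathcal B|^\gamma$.*

**Proof.** (1) In any round, (A3) gives

$$\sum_{w:\,(u,w)\text{ bad}}Q_{uw}\le\frac{6q}K=\frac1{4q^2}.$$

So one round multiplies each row sum of $\pi$ by at most $1+1/(4q^2)$. The initial row sums are at most $N$.

If a tuple has an ordered pair in a recorded rectangle, it belongs to a child. Otherwise none of its pairs ever has its weight set to zero. If one of these pairs is bad in $t$ rounds, its final weight satisfies $2^t\le Ne^{T/(4q^2)}$. Hence

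$$t\le\log_2N+\frac{T}{4q^2\log2}<\frac T{q^2}.$$

The tuple has fewer than $q^2$ ordered pairs, so in some round none is bad. Proposition 1 applies to that round.

(2) Each round starts with $Q(V,V)\le1$. Removing a heavy rectangle lowers this by more than $\Lambda(\mu(A)\mu(A'))^\gamma$. Summing over all rectangles recorded in all rounds,

$$\sum_{A\times A'}\big(\mu(A)\mu(A')\big)^\gamma\le T/\Lambda .$$

A rectangle produces at most $q^2$ children, and each satisfies

$$\frac{|\mathcal B'|}{|\mathcal B|}=q^2\mu(A\cap C_i)\,\mu(A'\cap C_{i'})\le q^2\mu(A)\mu(A').$$

Therefore $\sum_{\mathcal B'}(|\mathcal B'|/|\mathcal B|)^\gamma\le q^4T/\Lambda=1/2$. ∎

**Proposition 3.** *Suppose $J$ serves $(j_1,\dots,j_q)$, and $z=\sum_iv_ix_{j_i}\ne0$ satisfies $\rho\|v\|\le\|z\|$. Then for every vector $r$,*

$$\max_i\|P_{J\cup\{j_i\}}r\|\ge\frac{\langle r,z\rangle}{3B\|z\|}.$$

**Proof.** Write $z=P_Jz+\sum_iv_iP_J^\perp x_{j_i}$. By (2), the norms of the summands add up to at most $(1+2B)\|z\|\le3B\|z\|$. Each summand lies in the range of some $P_{J\cup\{j_i\}}$. Take the inner product with $r$ and apply Cauchy–Schwarz to each term. ∎

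## D Proof of Theorems

### D.1 Proof of Theorem 1 and Corollary 1

Every nonempty box has size at least one. By Proposition 2(2), the recursion has at most $2^{-t}|\mathcal B|^\gamma$ boxes at depth $t$. It is therefore finite, with at most $2|\mathcal B|^\gamma$ boxes in total. Each box outputs $T$ sets of size at most $m$. Following a tuple down the tree by Proposition 2(1) shows that it is eventually served.

Every recorded rectangle sets a positive entry of $\pi$ permanently to zero, so a box records at most $N^2$ rectangles. Lemmas 1–3 then bound the work per box by the stated polynomial. This proves Theorem 1.

For Corollary 1, let the $x_j$ be the columns of $\Sigma^{1/2}$, rescaled by a common factor to have norm at most one. Choose $\rho$ below the smallest singular value of every independent set of columns. Apply Theorem 1 to $\{1\}\times[p]^k$.

A nonzero $k$-sparse combination $z$ can be written using independent columns, so Proposition 3 applies with $r=z$. It gives $J$ and $j$ with $\|P_{J\cup\{j\}}z\|\ge\|z\|/(3B)$. Some vector in an orthonormal basis of this span has absolute correlation at least $1/(3B\sqrt{m+1})\ge1/s_0$ with $z$. Take coefficient vectors for one such basis per pair $(J,j)$. Their number is at most $2T(m+1)p^{\gamma k+1}\le s_0p^{\gamma k+1}$. ∎

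### D.2 Proof of Theorem 2

Let $\omega=\sqrt{\mathrm{OPT}}$. Choose an optimal $\beta$ whose support columns are independent. Then $\|X\beta\|\le\|y\|\le1$, so $\|\beta\|\le1/\rho_0$. Supports of size less than $k$ are padded with zero coefficients.

**Initialization.** Some output $J$ serves the tuple consisting of $y$ and the support of $\beta$. Applying (2) with $v=(1,-\beta)$ gives

$$\|P_J^\perp y\|+\sum_j|\beta_j|\,\|P_J^\perp x_j\|\le\tau:=B(\omega+2\rho/\rho_0). \tag{6}$$

Let $J_0=J\setminus\{0\}$ and $r=P_{J_0}^\perp y$. We claim that some $j\in[p]$ satisfies

$$\|P^\perp_{J_0\cup\{j\}}y\|\le2k\tau. \tag{7}$$

This is immediate if $\|r\|\le2\tau$. Otherwise (6) forces $0\in J$. For each $j$ in the support of $\beta$, write

$$\beta_jP_{J_0}^\perp x_j=c_jr+f_j,\qquad f_j\perp r.$$

Then $\|f_j\|=|\beta_j|\,\|P_J^\perp x_j\|\le\tau$. Taking the inner product of $y-X\beta$ with $r/\|r\|$ gives

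$$\Big|1-\sum_jc_j\Big|\,\|r\|\le\omega\le\tau .$$

Hence $\sum_jc_j\ge1/2$, and some $c_j\ge1/(2k)$. For this $j$, the left side of (7) is at most $\|f_j\|/c_j\le2k\tau$. The claim follows.

By the choice of $\rho$, the initial set $S$ has $\|P_S^\perp y\|\le2kB\omega+\rho_0/2$. By the definition of $\rho_0$, this residual is either zero or at least $\rho_0$. In both cases,

$$\|P_S^\perp y\|\le4kB\omega. \tag{8}$$

**Forward selection.** For the current $S$, put

$$r=P_S^\perp y,\qquad z=P_S^\perp X\beta,\qquad \Delta=\|r\|^2-\omega^2.$$

If $\Delta\le0$, the required error bound already holds and persists. Suppose $\Delta>0$. Since $\|r-z\|\le\omega$, we have $z\ne0$ and

$$2\langle r,z\rangle\ge\Delta+\|z\|^2\ge2\sqrt\Delta\,\|z\|.$$

Write $z$ as a combination, with coefficients $v$, of at most $k$ independent vectors $P_S^\perp x_j$. The corresponding original columns, together with a basis chosen from $S$, are independent. Hence $\|z\|\ge\rho_0\|v\|\ge\rho\|v\|$.

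Apply Theorem 1 and Proposition 3 to the projected vectors. Some candidate $J\cup\{j\}$ reduces $\|r\|^2$ by at least $\Delta/(9B^2)$. Each iteration therefore replaces $\Delta$ by at most $(1-1/(9B^2))\Delta$. By (8), the prescribed number of iterations gives $\Delta\le\delta\omega^2$.

The initialization and each iteration add at most $m+1$ columns. The final sparsity is at most

$$(m+1)\big(2+9B^2\log(16k^2B^2/\delta)\big)\le s_0\log(2/\delta).$$

Each successful iteration adds a new column, so there are at most $p+2$ calls to Algorithm 1. Each uses a box of size $p^k$. Finally, $\log(1/\rho)$ is polynomial in $p$, $\log(1/\rho_0)$ and $1/(1-\theta)$. Theorem 1 gives the running time. ∎

### D.3 Proof of Theorem 3

In each regression, $\beta^*$ is feasible, so $\mathrm{OPT}\le\|\xi\|^2$. By Theorem 2, the error $u=\hat\beta-\beta^*$ is $2s$-sparse and satisfies

$$\|Xu\|^2\le2\langle\xi,Xu\rangle+\|\xi\|^2/n. \tag{9}$$

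**(a)** By (F1) and a union bound, with probability at least $1-Cp^{-2}$,

$$\max_{|S|\le2s}\|P_S\xi\|^2\le C\sigma^2s\log p,\qquad \|\xi\|^2/n\le C\sigma^2\log p. \tag{10}$$

Substituting into (9) proves the claim.

**(b)** For each support of size at most $2s$, whiten its covariance on its range and apply (F2). A union bound shows that, with probability at least $1-p^{-2}$,

$$\|Xv\|^2\ge\tfrac n2\,v^\top\Sigma v\quad\text{for all $2s$-sparse }v. \tag{11}$$

Combine this with (a), applied conditionally on $X$.

**(c)** Put $\Sigma=\Theta^{-1}$ and regress coordinate $i$ on the others. Here $\beta_j^*=-\Theta_{ij}/\Theta_{ii}$ and $\sigma^2=1/\Theta_{ii}$. Cauchy–Schwarz and the edge assumption give

$$v^\top\Sigma v\ge v_j^2/\Theta_{jj}\ \text{ for all }v,\qquad (\beta_j^*)^2/\Theta_{jj}\ge\lambda^2\sigma^2\ \text{ for each neighbor }j. \tag{12}$$

By (b), $u^\top\Sigma u<\lambda^2\sigma^2$. By (12), the selected set $S$ then contains every neighbor of $i$. Let $\mathrm{RSS}=\|P_S^\perp y\|^2$. Facts (F1) and (10) give

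$$n\sigma^2/2\le\mathrm{RSS}\le2n\sigma^2,\qquad \|P_S\xi\|^2\le n\lambda^2\sigma^2/100 .$$

Keep $j\in S$ if deleting it increases the residual sum of squares by more than $\lambda^2\mathrm{RSS}/16$. For a non-neighbor, the increase is at most $\|P_S\xi\|^2\le\lambda^2\mathrm{RSS}/50$. For a neighbor, (11) and (12) show that the square root of the increase is at least

$$|\beta_j^*|\,\|P^\perp_{S\setminus\{j\}}x_j\|-\|P_S\xi\|\ge\lambda\sigma\sqrt n\,\big(2^{-1/2}-0.1\big).$$

That increase exceeds $\lambda^2\mathrm{RSS}/8$. So exactly the neighbors are kept, except with probability $Cp^{-2}$. Take a union bound over $i$.

**(d)** The design has rows $\zeta_1,\dots,\zeta_n$, and $\mathbb E\|X\|_F^2\le pn^2M^2$. Thus $\|X\|_F\le R:=pnM$ with probability at least $1-1/p$.

For a unit vector $v$, the variable $v^\top\zeta_t$ is conditionally Gaussian with variance one. Iterated conditioning gives $\mathbb E e^{-\|Xv\|^2/2}\le2^{-n/2}$, and hence

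$$\mathbb P(\|Xv\|^2\le n/4)\le e^{-n/5}.$$

The $2s$-sparse unit vectors have a $1/(4R)$-net of size at most $(9pR)^{2s}$. A union bound over this net, together with $\|X\|_F\le R$, gives

$$\|Xv\|\ge\tfrac14\sqrt n\,\|v\|\quad\text{for all $2s$-sparse }v, \tag{13}$$

with probability at least $1-C/p$.

Next apply (F3) to every response coordinate and every support of size at most $2s$. With probability at least $1-C/p$, all $p$ regressions satisfy

$$\langle\xi,Xu\rangle^2\le Cs\log R\,\big(\|Xu\|^2+\|u\|^2\big).$$

By (F1), they also satisfy $\|\xi\|^2/n\le C\log p$. Inequalities (9) and (13) now give $\|Xu\|^2\le Cs\log R$. A second use of (13) gives $\|u\|^2\le Cs\log R/n$. ∎
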